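\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\P{{\mathcal P}}
\def\R{{\mathcal R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\pE{\tilde{\mathbb E}}
\def\SOS{{\rm SOS}}
\def\err{{\rm err}}
\def\cost{{\rm cost}}
\def\tr{{\rm tr}}
\def\Tr{{\rm Tr}}
\allowdisplaybreaks

\title{Decoding error-correcting codes and the optimality of sum-of-squares relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained by strengthening the linear programming decoder of a random regular LDPC code. We allow any linear or semidefinite relaxation, chosen with full knowledge of the code. We prove that every relaxation of size $r\le\exp(n^{c})$ is matched by the sum-of-squares relaxation of level $(\log rn)^{O(1)}$. This holds for all fixed check degrees $\beta$ and bit degrees $\gamma$ with $3\le\gamma<\beta$. As a consequence, no such relaxation corrects random errors at a rate above $1/(\beta-2)$. For $\gamma\gg\log\beta$ the best threshold is therefore $(1+o(1))/\beta$, and the basic linear program attains it.
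\end{abstract}

\section{Introduction}
Decoding a low-density parity-check (LDPC) code is a basic example of inference in a higher-order undirected graphical model. It is commonly relaxed to the linear program (LP) of Feldman, Wainwright and Karger~\cite{FWK}, called the \emph{parity LP}. Khajavirad and Wang~\cite{KW} used the theory of the multilinear polytope to construct two stronger relaxations, the \emph{clique LP} and the \emph{multi-clique LP}. These work very well for image restoration. For decoding, however, their advantage was small and shrank with the code length, and all the LPs deteriorated as the cliques grew. In this paper we ask whether a better choice of relaxation could change this picture.

\paragraph{LDPC codes.} Fix integers $3\le\gamma<\beta$. Let $V$ be a set of $n$ \emph{nodes}, where $\beta$ divides $n$. As in~\cite{Gal,KW}, draw $\gamma$ independent uniformly random partitions of $V$ into blocks of size $\beta$. The blocks are the \emph{cliques}, and $\C$ denotes their collection. The code $\D$ consists of the vectors in $\{0,1\}^V$ with even parity on every clique. A uniformly random $x\in\D$ is sent and $y=x\oplus e$ is received, where the entries of $e$ are independent and equal one with probability $p$.

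\paragraph{Decoding with a convex relaxation.} A \emph{relaxation of size $r$} is a set $Q$ with $\D\subseteq Q\subseteq[0,1]^V$ that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite (PSD) matrices. This covers every LP with $r$ inequalities and any number of auxiliary variables. The set $Q$ may depend on the code in any way, and no symmetry is assumed. The decoder solves
\begin{equation}\label{dcd}
\min\big\{\|z-y\|_1:\ z\in Q\big\},
\end{equation}
whose objective is affine on $[0,1]^V$. It \emph{succeeds} if $x$ is the unique optimal solution. For a given code, $\err(Q,p)$ denotes the probability that it fails. The convex hull of $\D$ has size at most $2^n$ and gives maximum likelihood decoding.

\paragraph{Literature review.} The parity LP corrects a constant fraction of errors on expander codes~\cite{FMSSW}, but its threshold is at most $1/\beta$~\cite{VK}. In contrast, the maximum likelihood threshold stays bounded away from zero as $\beta\to\infty$ with $\gamma/\beta$ fixed~\cite{Gal}. Whether tighter relaxations can narrow this gap was asked in~\cite{FWK,ADS}. Bazzi and Audah~\cite{BA} gave conditions under which redundant checks do not raise the threshold. The closest work to ours is that of Ghazi and Lee~\cite{GL}. They proved that linearly many Sherali--Adams rounds fail above roughly $1/\beta$, and that for $\beta=3\cdot2^i+3$ linearly many Lasserre rounds fail above $3/(\beta-3)$. All these results concern particular relaxations.

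Lee, Raghavendra and Steurer~\cite{LRS} showed that sum-of-squares relaxations are optimal among semidefinite relaxations for the worst-case approximation of constraint satisfaction problems. Kothari and Lin~\cite{KL} recently made their size bounds nearly exponential. Both proofs place a small hard instance in all possible positions, which cannot be done inside one given code. Pelleriti and Pokutta~\cite{PP} handle a fixed instance structure, provided that the solutions are encoded by strings that are $t$-wise uniform for a large $t$. The arguments of~\cite{KL,PP} rest on smoothing a matrix-valued function by independent bit flips. An LDPC code is not even $\beta$-wise uniform, and since its minimum distance is linear, no nontrivial noise of small weight maps it to itself.

\paragraph{Our contributions.} Our main result is Theorem~\ref{main}. It states that a relaxation of size $r\le\exp(n^c)$ nearly contains almost every translate, by a codeword, of any given point of the sum-of-squares relaxation of level $(\log rn)^{O(1)}$. We give two applications.
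\begin{itemize}
\item For every pair $(\beta,\gamma)$, this sum-of-squares relaxation tolerates at least as much noise as any relaxation of size $r$ (Theorem~\ref{transfer}).
\item Every relaxation of size $\exp(n^c)$ fails for $p>1/(\beta-2)$, while the parity LP succeeds for $p\le(1-\epsilon)/\beta$ once $\gamma/\log\beta$ is large (Theorem~\ref{sharp}). In this regime the parity LP is asymptotically optimal, including the leading constant.
\end{itemize}
The proof has two new ingredients. The first is a substitute for the missing noise: a feasible solution of the sum-of-squares relaxation that imitates a random codeword of tiny weight and whose moments decay exponentially. The second is an operator inequality showing that this fictitious noise essentially preserves the positivity of \emph{all} bounded PSD-valued functions on the code, although by definition it respects only squares of low degree.

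The exponent $c>0$ depends on $\beta$ and is not optimized. We do not settle whether, for fixed $\beta$ and $\gamma$, the sum-of-squares threshold strictly exceeds that of the parity LP.

\paragraph{Organization.} Section~\ref{sec:relax} defines the relaxations and lists the properties of random codes that we use. Section~\ref{sec:noise} constructs the noise, and Section~\ref{sec:main} proves the main result. Sections~\ref{sec:first} and~\ref{sec:second} contain the applications.

\section{Convex relaxations for decoding}\label{sec:relax}
Throughout, $n$ is sufficiently large, and constants, including those in $O(\cdot)$, depend only on $\beta$ unless stated otherwise. We write $z(W)=\sum_{v\in W}z_v$. For $z\in[0,1]^V$ and binary $x$, we define $(z\oplus x)_v=|z_v-x_v|$.

\subsection{The parity LP and the clique LP}
The feasible region $\P$ of the parity LP consists of the $z$ whose restriction to each clique is the mean of a distribution on vectors of even parity. In particular,
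\begin{equation}\label{cone}
2z_v\le z(C)\qquad\forall z\in\P,\ \forall v\in C,\ \forall C\in\C.
\end{equation}
The clique LP of~\cite{KW} further requires these distributions to agree on the intersections of cliques.

\subsection{The sum-of-squares relaxation}
A \emph{moment vector of level $d$} is a real function $\varphi$ on the subsets of $V$ of size at most $2d$ such that
\begin{itemize}
\item $\varphi(\emptyset)=1$, and $\varphi(S)=\varphi(S\triangle C)$ for all $C\in\C$ whenever both sides are defined;
\item the matrix $(\varphi(S\triangle T))_{|S|,|T|\le d}$ is PSD.
\end{itemize}
These conditions imply $|\varphi|\le1$. Each $x\in\D$ gives the moment vector $S\mapsto\chi_S(x):=(-1)^{x(S)}$. Put $z(\varphi)_v=(1-\varphi(\{v\}))/2$. The \emph{sum-of-squares relaxation} $\SOS_d$~\cite{Las} is the set of all $z(\varphi)$, and it has size at most $(n+1)^d$. For $d\ge\beta$, the restriction of $\varphi$ to the subsets of a clique is the Fourier transform of a distribution on vectors of even parity. Hence $\SOS_d$ is then at least as strong as the clique LP, and $\SOS_d\subseteq\P$.

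\begin{lemma}\label{product}
If $\varphi,\psi$ are moment vectors of level $d$ and $s\ge0$, then so are $\varphi\psi$ and $\exp(s(\varphi-1))$. In particular, $\SOS_d$ is invariant under $z\mapsto z\oplus x$ for $x\in\D$.
\end{lemma}
\begin{proof}
The Schur product theorem handles $\varphi\psi$, and $\exp(s(\varphi-1))$ is a convex combination of the powers of $\varphi$. For the last claim take $\psi(S)=\chi_S(x)$.
\end{proof}

\subsection{Typical codes}
The \emph{Tanner graph} has the nodes and the cliques as its \emph{vertices}, and joins each clique to its nodes. Cycles and distances refer to this graph. Let $\D^\perp$ be the family of symmetric differences of cliques.

\begin{lemma}\label{typical}
There is a constant $K_1\in\mathbb N$ such that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(P1)] Any $c\le n^{1/3}$ cliques cover at least $(\beta-1-K_1/\ln n)c$ nodes.
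\item[(P2)] Every $W\subseteq V$ with $|W|\le\beta^{-55}n$ meets at least $\frac{17}{30}\gamma|W|$ cliques.
\item[(P3)] For each $l\le\ln n$, at most $\beta^{5l}\ln n$ cliques lie on cycles with fewer than $l$ cliques.
\item[(P4)] Every $S\in\D^\perp$ with $|S|\le4n^{1/4}$ is the symmetric difference of at most $K_1|S|$ cliques.
\end{itemize}
\end{lemma}
\begin{proof}
Number the blocks of each partition at random. Any $t\le n/2$ prescribed edges are then present with probability at most $(2\beta/n)^t$. Let $0<\eta\le1$, $s\le n\beta^{-6/\eta}$ and $t=\lfloor(1+\eta)s\rfloor+1$. The expected number of sets of $s$ vertices spanning at least $t$ edges is at most
\[
\Big(\frac{2en}{s}\Big)^s\Big(\frac{e\beta s}{2n}\Big)^t\le\beta^{5s}\Big(\frac sn\Big)^{t-s}\le\Big(\frac{\beta^{5/\eta}s}{n}\Big)^{t-s}\le\frac{\beta^{6/\eta}}{n}\,s\beta^{-s},
\]
where we used $t\le3s$ and $t-s\ge\max\{1,\eta s\}$. So with probability at least $1-\beta^{6/\eta}/n$, every set of $s\le n\beta^{-6/\eta}$ vertices spans at most $(1+\eta)s$ edges. Taking $\eta=12\ln\beta/\ln n$ gives (P1). Taking $\eta=1/9$ shows that $W$ meets at least $(0.9\gamma-1)|W|$ cliques, which gives (P2). The expected number of cycles with $s\le\ln n$ cliques is at most $(2\beta)^{2s}\le\beta^{3s}$. By Markov's inequality, with probability $1-o(1)$ there are at most $\beta^{4s}\ln n$ of them for every such $s$, which gives (P3).

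For (P4), let $|S|=w\ge1$. After complementing, either $S$ or $V\setminus S$ equals $U_1\triangle\cdots\triangle U_\gamma$, where $U_i$ is a union of $j_i\le n/(2\beta)$ blocks of the $i$th partition. Let $j=\max_ij_i$. For fixed block numbers, this symmetric difference equals a given set with probability at most $\binom n{\beta j}^{-1}\le\binom{n/\beta}j^{-\beta}$. Put $j_w=2(w+\gamma+2)$. Since $\gamma<\beta$, the probability that some set of size $w$ has such a representation with $j\ge j_w$ is at most
\[
2n^{w+\gamma}\binom{n/\beta}{j_w}^{-1}\le2n^{w+\gamma-j_w/2}=2n^{-2}.
\]
The sum over $w$ is $o(1)$. If $j<j_w$, the symmetric difference has $o(n)$ elements, so it is $S$ itself.
\end{proof}

From now on, the code is any fixed code satisfying (P1)--(P4). The next lemma is a version of the spreading argument of Guruswami, Lee and Razborov~\cite{GLR}.

\begin{lemma}\label{spread}
If $z\in\P$, $i\in\mathbb N$ and $|W|\le\beta^{-55-2i}n$, then $z(W)\le(15/17)^iz(V)$.
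\end{lemma}
\begin{proof}
Let $W^+$ be the union of the cliques meeting $W$, so $|W^+|\le\beta^2|W|$. By~\eqref{cone}, and by (P2) applied to the sets $\{v\in W:z_v>s\}$ and integrated over $s>0$,
\[
\gamma z(W^+)\ge\sum_{C:\,C\cap W\ne\emptyset}z(C)\ge2\sum_{C:\,C\cap W\neq\emptyset}\ \max_{v\in C\cap W}z_v\ge\tfrac{17}{15}\gamma z(W).
\]
Apply this $i$ times.
\end{proof}

\section{A sparse noise for LDPC codes}\label{sec:noise}
Let $\theta=1/(\beta-1)$. In this section we construct a moment vector that imitates a random codeword of relative weight $\theta^k$, where $k$ may be as large as a constant times $\ln n$. The usual constructions make the bits of each clique pairwise independent. Together with even parity, this forces relative weight at least $\theta$. We will only require independence along long paths.

\subsection{Local systems}
A \emph{local system} consists of the following data.
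\begin{itemize}
\item Independent finite random \emph{states} $\xi_v$, $v\in V$, and bits $w_v=w_v(\xi_v)$ with $\prob(w_v=0)>0$.
\item For each clique $C$, a second distribution of $\xi_C=(\xi_v)_{v\in C}$, with the same one-node marginals, under which $w(C)$ is even. Its density with respect to the product distribution is $g_C$.
\end{itemize}
A \emph{chain of length $s$} is a non-backtracking walk $v_0,C_1,v_1,\dots,C_s,v_s$ in the Tanner graph. It defines a Markov chain $\xi_0,\dots,\xi_s$ in which $(\xi_{i-1},\xi_i)$ is distributed as $(\xi_{v_{i-1}},\xi_{v_i})$ under $g_{C_i}$. The system has \emph{memory $k$} if
\begin{itemize}
\item[(M1)] on every chain of length $k$, the states $\xi_0$ and $\xi_k$ are independent;
\item[(M2)] on every chain, for every $F$ there is an $F'$ with $\E[F(\xi_0)\mid\xi_s]=F'(\xi_0)$ almost surely.
\end{itemize}

\begin{prop}\label{local}
There is a constant $\kappa>0$ such that every local system of memory $k\le\kappa\ln n$ yields a moment vector $\varphi$ of level $\lfloor n^{1/4}\rfloor$ with $z(\varphi)_v=\prob(w_v=1)$ for all but $e^{O(k)}\ln n$ nodes $v$.
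\end{prop}

Memory one means pairwise independence. We adapt the closures and the local orthogonalization developed for that case in~\cite{BGMT,BCK,KMOW}. A \emph{patch} $A$ is a set of vertices that contains all nodes of each of its cliques. Denote its node set by $V(A)$ and its number of cliques by $c(A)$, and write $\xi_A$ for $\xi_{V(A)}$. The patch is \emph{small} if $c(A)\le n^{1/3}$. Put
\[
\zeta=\frac1{100k},\qquad\delta(A)=|V(A)|-(\beta-1-\zeta)c(A).
\]
Thus $\delta(A)$ is the number of vertices, minus the number of edges, plus $\zeta c(A)$. If $\kappa$ is small enough, (P1) gives, for every small patch,
\begin{equation}\label{size}
\delta(A)\ge\zeta c(A)/2,\qquad\text{and hence}\qquad|A|\le O(k)\,\delta(A).
\end{equation}
We say that $A$ is \emph{closed in} a patch $B\supseteq A$ if $\delta(A')\ge\delta(A)$ for all patches $A\subseteq A'\subseteq B$. It is \emph{closed} if $c(A)\le n^{1/3}/2$ and it is closed in every small patch containing it. By~\eqref{size}, every small patch $X$ with $\delta(X)\le n^{0.3}$ lies in a closed patch with $O(k)\delta(X)$ vertices, namely a minimizer of $\delta$ among the small patches containing $X$.

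By (P3), we can fix a closed patch $A_0$ that contains all cycles with fewer than $5k$ cliques and satisfies $|A_0|\le e^{O(k)}\ln n\le n^{1/4}$. \emph{All patches below are small and contain $A_0$.} Let $g_0$ be the density of the product distribution conditioned on $w_v=0$ for all $v\in V(A_0)$. Let $\prob_B$ be the measure with density $g_0\prod_{C\in B\setminus A_0}g_C$, and let $\E_B$ be its expectation.

Given patches $A\subseteq B$ and a set $T\subseteq V(B)$, we \emph{prune} $B$ as follows. A node is \emph{live} if it belongs to $A\cup T$ or to at least two remaining cliques. Apply the following rules as long as possible.
\begin{itemize}
\item[(R1)] Delete a clique outside $A$ with at most one live node.
\item[(R2)] Delete the cliques of a chain of length $k$ if they are distinct and outside $A$, the only live nodes of $C_i$ are $v_{i-1}$ and $v_i$, and each of $v_1,\dots,v_{k-1}$ lies outside $A\cup T$ and in exactly two remaining cliques.
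\end{itemize}
For a function $F$ of $\xi_T$, pruning does not change the conditional expectation
\begin{equation}\label{integral}
\E\Big[F\prod_{C\in B\setminus A}g_C\ \Big|\ \xi_A\Big]
\end{equation}
under the product distribution. Indeed, the deleted factors integrate to one, by the condition on marginals for (R1) and by (M1) for (R2).

\begin{lemma}\label{closed}
Let $A$ be closed in $B$.
\begin{itemize}
\item[(i)] $\prob_B$ is a probability measure, and $\xi_A$ has the same distribution under $\prob_A$ and $\prob_B$.
\item[(ii)] If $F$ is a function of $\xi_T$ with $T\subseteq V(B)$, then $\E_B[F\mid\xi_A]$ equals, $\prob_B$-almost surely, either a function of $\xi_T$ or a function of fewer than $|T|$ of the states in $\xi_A$.
\item[(iii)] If $v\in V(B)$ has distance more than $2k$ from $A$, then under $\prob_B$ the state $\xi_v$ has its original distribution and is independent of $\xi_A$.
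\end{itemize}
\end{lemma}
\begin{proof}
Prune $B$, and consider the graph on the remaining cliques and live nodes outside $A$. Replace each edge from such a clique to a node of $A$ by an edge to a new leaf, called an \emph{attachment}. Take a component, with $c$ cliques, $a$ attachments, $b$ nodes of $T$ and cyclomatic number $\nu$.

Call a vertex \emph{special} if it is an attachment, lies in $T$, or has degree at least three. By (R1), all other vertices have degree two. There are at most $a+b$ leaves, hence at most $2(a+b+\nu)$ special vertices, and they split the component into at most $3(a+b+\nu)$ segments. By (R2), each segment has fewer than $k$ non-special cliques. A component with no special vertex is a cycle with fewer than $k$ cliques. In all cases $c\le3k(a+b+\nu)$. Adding the component and all nodes of its cliques to $A$ changes $\delta$ by $1-\nu-a+\zeta c$. Since $A$ is closed in $B$,
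\begin{equation}\label{count}
a+\nu-1\le0.03\,(a+b+\nu).
\end{equation}

If $b\ge2$, then~\eqref{count} gives $a<b$. If $b\le1$, it gives $a+\nu\le1$. In that case $\nu=1$ would yield a cycle with at most one special vertex, hence with at most $k$ cliques, and all such cycles lie in $A_0$. So the component is a tree. Counting leaves shows that $b=1$, and that the component is a single node of $T$ or a path with fewer than $k$ cliques from a node of $T$ to an attachment.

For $T=\emptyset$ there is thus no component, and~\eqref{integral} with $F=1$ equals one. This proves (i), where the total mass is obtained by taking $A=A_0$. It also shows that~\eqref{integral} is $\E_B[F\mid\xi_A]$. For (ii), if some component has $b\ge2$, then~\eqref{integral} depends on at most $|T\cap A|+\sum a<|T|$ states. Otherwise, by linearity we may assume that $F$ is a product of functions of single states. Then~\eqref{integral} factors over the components, and by (M2) each factor is almost surely a function of the state of its node of $T$. For (iii), take $T=\{v\}$. The only possible component is the single node $v$.
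\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
For a function $F$ of at most $n^{0.29}$ states, put $\pE F=\E_BF$, where $B$ is a closed patch containing their nodes. Two closed patches are both closed in their union, so by Lemma~\ref{closed}(i) the choice of $B$ is irrelevant. Expanding in a product basis extends $\pE$ linearly to sums of such functions. Define
\begin{equation}\label{moments}
\varphi(S)=\pE\,(-1)^{w(S)}.
\end{equation}
Choosing $B$ to contain a clique $C$ shows that $\varphi(S)=\varphi(S\triangle C)$. The claim about $z(\varphi)$ follows from Lemma~\ref{closed}(iii) with $A=A_0$.

It remains to prove positivity. Order the sets of at most $n^{1/4}$ nodes by nondecreasing size. We show by induction on $S$ that $\pE F^2\ge0$ whenever $F=\sum_{T\le S}F_T$, where $F_T$ is a function of $\xi_T$. Let $A\supseteq S$ be a closed patch with $O(kn^{1/4})$ vertices. For $T<S$, put $G_T=\E_B[F_T\mid\xi_A]$ with $B\supseteq A\cup T$ closed, and let $G_T'$ be the function given by Lemma~\ref{closed}(ii). Set
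\[
F_1=F_S+\sum_{T<S}G_T,\qquad F_2=\sum_{T<S}(F_T-G'_T).
\]
Each $G_T-G'_T$ vanishes almost surely under every closed patch containing $A\cup T$. Hence $\pE F^2=\pE(F_1+F_2)^2$. Since $F_1$ is a function of $\xi_A$, we have $\pE F_1^2\ge0$ and $\pE F_1F_2=0$. Every term of $F_2$ depends on a set preceding $S$, so $\pE F_2^2\ge0$ by induction.
\end{proof}

\subsection{The sliding window system}
Our local system is built from a special orthogonal array. We obtain the array by the block spreading technique of design theory, due to Wilson and Blanchard (see~\cite{Bla}).

\begin{lemma}\label{array}
There are a finite alphabet $\Sigma$, in which a fraction $\theta$ of the symbols are \emph{marked}, and a set of \emph{rows} $\R\subseteq\Sigma^\beta$, with two properties. In any two positions, each pair of symbols occurs in exactly one row. A row with two marked entries has only marked entries.
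\end{lemma}
\begin{proof}
Start with the alphabet $\{0,\dots,\beta-2\}$, where only $0$ is marked. Let a random row be all zero with probability $\theta^2$. Otherwise, let it have one zero in a uniformly random position and independent uniform nonzero entries elsewhere. Its entries are pairwise uniform. Clearing denominators gives a multiset of rows with both properties, except that each pair occurs some number $N$ of times. We show how to divide $N$ by any prime factor $\ell$.

Let $\mathbb K$ be a large finite field of characteristic $\ell$, with trace $\Tr:\mathbb K\to\mathbb F_\ell$. Choose distinct $\alpha_1,\dots,\alpha_\beta\in\mathbb K$ in turn so that, for each $i$, the elements $1/(\alpha_i-\alpha_j)$, $j<i$, are linearly independent over $\mathbb F_\ell$. This excludes at most $\beta\ell^\beta$ values of $\alpha_i$. For $j<i$, assign values $b_{ij}(R)\in\mathbb F_\ell$ to the rows so that they are equidistributed among the $N$ rows with any given $(R_i,R_j)$. For each row $R$, linear independence lets us choose $g_1,\dots,g_\beta\in\mathbb K$ in turn with
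\[
\Tr\Big(\frac{g_i-g_j}{\alpha_i-\alpha_j}\Big)=b_{ij}(R)\qquad\forall j<i.
\]
Replace $R$ by the rows $\big((R_i,\,g_i+s+\alpha_it)\big)_{i\le\beta}$ with $s,t\in\mathbb K$ and $\Tr\,t=0$. A new symbol is marked if its first component is. The symbols $(R_i,u)$ and $(R_j,u')$ occur in positions $i,j$ of exactly one of these rows if $\Tr((u-u')/(\alpha_i-\alpha_j))=b_{ij}(R)$, and of none otherwise. So each pair now occurs $N/\ell$ times.
\end{proof}

Let $k=2h$ be even. Number the edges at each vertex of the Tanner graph by $1,2,\dots$. Define bijections $\rho_i:\R\to\Sigma^2$ by $\rho_iR=(R_i,R_{i+1})$, where $R_{\beta+1}=R_1$. The \emph{sliding window system} is defined as follows.
\begin{itemize}
\item The state of a node $v$ is a uniform element $(R^1,\dots,R^h)$ of $\R^h$. It corresponds bijectively to the \emph{word} $(\rho_iR^1,\dots,\rho_iR^h)\in\Sigma^k$ on the $i$th edge at $v$. We set $w_v=1$, and call $v$ \emph{active}, if all symbols of this word are marked. This does not depend on $i$, and $\prob(w_v=1)=\theta^k$.
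\item For a clique, draw a uniform \emph{label} $\lambda\in\Sigma$, uniform rows $\bar R^1,\dots,\bar R^{h-1}$, and $t\in\Sigma^\beta$, all independently. The word on its $i$th edge, which determines the state of its $i$th node, is
\[
(\lambda,\ \rho_i\bar R^1,\dots,\rho_i\bar R^{h-1},\ t_i).
\]
The set of marked positions of $t$ equals each pair with probability $\theta^2$, and is empty with the remaining probability $1-\binom\beta2\theta^2\ge1/3$. Given this set, $t$ is uniform.
\end{itemize}
The entries of $t$ are pairwise uniform. In particular each word is uniform, as required. Call a clique \emph{armed} if $\lambda$ and all entries of its rows are marked. An unarmed clique has no active node. In an armed clique, the active nodes are the marked positions of $t$. Hence $w(C)$ is always even.

\begin{lemma}\label{window}
Along a two-sided infinite chain, the labels $\lambda_i$ of the cliques $C_i$ are independent and uniform, and $\xi_i$ corresponds bijectively to $(\lambda_{i-h+1},\dots,\lambda_{i+h})$. The node $v_i$ is active if and only if these labels are all marked. The clique $C_i$ is armed if and only if $\lambda_{i-h+1},\dots,\lambda_{i+h-1}$ are all marked. Consequently, the system has memory $k$.
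\end{lemma}
\begin{proof}
At a vertex of the chain, the words on its two chain edges have prefixes of length $l\le k$ that determine each other, provided that $l$ is even at a node and odd at a clique. Call this information the \emph{$l$-prefix} of the vertex. For $l\ge2$, the symbols in position $l-1$ of the two words come from different positions of one row. They determine that row, and they are both marked exactly when the whole row is. So the $l$-prefix of a vertex is equivalent to the pair of $(l-1)$-prefixes of its two neighbors, and it is entirely marked exactly when both are. By induction, it is equivalent to the $l$ nearest labels, and it is entirely marked exactly when they are.

The pair $(\xi_{i-1},\xi_i)$ is uniform on a set of size $|\Sigma|^{k+1}$ and is equivalent to $k+1$ labels. These labels are therefore independent and uniform. By the Markov property, each label is independent of all earlier ones. Since every chain extends to an infinite one, $\xi_0$ and $\xi_s$ are two windows of an independent sequence. The windows are disjoint for $s=k$, which gives (M1). In general $\E[F(\xi_0)\mid\xi_s]$ is a function of their common labels, which gives (M2).
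\end{proof}

\subsection{Decay of the moments}
Call $S\subseteq V$ \emph{reduced} if $|S|\le|S\triangle U|$ for all $U\in\D^\perp$.

\begin{prop}\label{noise}
For every even $k$ with $2\le k\le\kappa\ln n$, there are a moment vector $\psi$ of level $\lfloor n^{1/4}\rfloor$ and a positive integer $m\le e^{O(k)}\ln n$ such that
\begin{itemize}
\item[(i)] $\psi(\{v\})=1-2\theta^k$ for all but $m$ nodes $v$;
\item[(ii)] $|\psi(S)|\le e^{-|S|/m}$ for every reduced $S$ in the domain of $\psi$ with $|S|\ge m$.
\end{itemize}
\end{prop}
\begin{proof}
Let $\psi$ be given by~\eqref{moments} for the sliding window system. Then (i) holds by Proposition~\ref{local}. For (ii), it suffices to prove
\begin{equation}\label{decay}
|\psi(S)|\le\exp\big(-e^{-O(k)}|S|\big)
\end{equation}
when $|S|$ exceeds a suitable bound of the form $e^{O(k)}\ln n$. Prune a closed patch containing $S$, with $A=A_0$ and $T=S$. Let $H$ be the patch formed by $A_0$, $S$ and the remaining cliques, and put $c=c(H)$. Then $\psi(S)=\E_H(-1)^{w(S)}$.

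If $c<|S|/(2\beta)$, at least $|S|/4$ nodes of $S$ lie neither in $A_0$ nor in a clique of $H$. Each contributes a factor $1-2\theta^k$, and~\eqref{decay} follows. So assume $c\ge|S|/(2\beta)$. Call a node a \emph{link} if it lies in at least two cliques of $H$, and \emph{pendant} if it lies in exactly one. Call a clique of $H$ an \emph{end} if it has at most one link, and \emph{ordinary} if it has no node in $A_0$. At most $\gamma|A_0|\le\zeta c/2$ cliques are not ordinary. Two cases arise.

\medskip\noindent\emph{Case 1: there are more than $\zeta c$ ends.} Let $C$ be an ordinary end. By (R1), it has at least two live nodes. Let its \emph{anchor} be its link if it has one, and one of its nodes in $S$ otherwise. The other $\beta-1$ nodes are pendant, and one of them is in $S$. Another is not in $S$, since $S$ is reduced and so $|S\cap C|\le\beta/2$.

Let $\phi_C$ be the conditional mean of the sign contributed by these $\beta-1$ nodes, given the state of the anchor. Suppose this state makes $C$ armed and the anchor inactive, which has probability $\theta^{k-1}(1-\theta)\ge\theta^k$ for a uniform state. Then each sign has conditional probability at least $\theta^2$, so $|\phi_C|\le1-2\theta^2$.

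We select anchors $u_1,u_2,\dots$ one at a time. Let $A_i$ minimize $\delta$ among the patches between $A_0\cup\{u_1,\dots,u_i\}$ and $H$. It is closed in $H$ and has $O(k)(|A_0|+i)$ vertices by~\eqref{size}. Let $u_{i+1}$ be an anchor at distance more than $2k$ from $A_i$. There are at least $\zeta c/(2\gamma)$ anchors, so we can select $I\ge e^{-O(k)}|S|$ of them. By Lemma~\ref{closed}(iii), their states are independent and uniform under $\prob_H$. Choose one end for each selected anchor and integrate out its other nodes. This gives $|\psi(S)|\le(1-2\theta^{k+2})^I$, and hence~\eqref{decay}.

\medskip\noindent\emph{Case 2: there are at most $\zeta c$ ends.} Consider the graph on the cliques and links of $H$. By (P1), its edges outnumber its vertices by at most $\zeta c/2$. Only ends have degree below two, so the sum of $\deg-2$ over the vertices of degree at least three is at most $3\zeta c$. Delete those vertices, the ends, and the cliques that are not ordinary. This removes at most $5\zeta c$ cliques, and the deleted vertices have total degree at most $11\zeta c$. What remains consists of at most $6\zeta c$ paths, together with cycles having at least $5k$ cliques each. We can therefore find at least
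\[
\frac{(1-5\zeta)c}{10k}-6\zeta c\ge\zeta c
\]
disjoint runs of $5k$ consecutive cliques. Each run is a chain $v_0,C_1,\dots,C_{5k},v_{5k}$. Its \emph{interior} consists of $v_1,\dots,v_{5k-1}$ and the pendant nodes of its cliques. Condition on all states outside the interiors. The interiors become independent, so it suffices to show that the sign contributed by each has mean at most $1-2\theta^{4k+4}$ in absolute value.

Fix one run. A \emph{move} is a set of one of two kinds:
\begin{itemize}
\item two pendant nodes of $C_i$, where $k<i\le4k$;
\item the node $v_i$, a pendant node of $C_i$ and a pendant node of $C_{i+1}$, where $k<i<4k$.
\end{itemize}
We claim that some move meets $S$ in an odd number of nodes. Suppose not. Then each of $C_{k+1},\dots,C_{4k}$ has all or none of its pendant nodes in $S$. Let $\mathcal Y$ be the set of those that have all. For $k<i<4k$, we have $v_i\in S$ exactly when one of $C_i,C_{i+1}$ is in $\mathcal Y$ and the other is not. Taking the symmetric difference of $S$ with the cliques in $\mathcal Y$ thus removes every node of $S$ that belongs to a move, and adds at most the two nodes $v_k,v_{4k}$. At least three nodes are removed, because (R2) applies to none of the three groups of $k$ consecutive cliques among $C_{k+1},\dots,C_{4k}$. This contradicts that $S$ is reduced. Fix an odd move.

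By Lemma~\ref{window}, the $4k$ labels $\lambda_{h+1},\dots,\lambda_{5k-h}$ are conditionally independent and uniform. Let $E_0$ be the event that none of them is marked. On $E_0$, no node of $C_2,\dots,C_{5k-1}$ is active. Let $E_1$ be the event that
\begin{itemize}
\item the marked ones are $\lambda_{i-h+1},\dots,\lambda_{i+h-1}$ for a move of the first kind, or $\lambda_{i-h+1},\dots,\lambda_{i+h}$ for a move of the second kind, and
\item the active nodes of $C_2,\dots,C_{5k-1}$ are exactly those of the move.
\end{itemize}
Among $C_2,\dots,C_{5k-1}$, the first condition arms only $C_i$, respectively $C_i$ and $C_{i+1}$. It activates no interior link, respectively only $v_i$. Given these labels, each of these armed cliques selects the required pair with probability at least $\theta^2$. So $E_0$ and $E_1$ both have probability at least $\theta^{4k+4}$. On both events $v_1$ and $v_{5k-1}$ are inactive, so the pendant bits of $C_1$ and $C_{5k}$ have the same distribution given either event. The conditional means of the sign given $E_0$ and given $E_1$ are therefore opposite. Its overall mean is at most $1-2\min\{\prob(E_0),\prob(E_1)\}$ in absolute value, as required.
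\end{proof}

\section{Optimality of the sum-of-squares relaxation}\label{sec:main}
The characters $\chi_a$ of the group $\D$ are indexed by the classes $a$ of subsets of $V$ modulo $\D^\perp$. Let $|a|$ be the least size of a set in $a$. For a function $Y$ on $\D$, write $\hat Y(a)=\E_xY(x)\chi_a(x)$, with $x$ uniform in $\D$. Call a real function $\varphi$ on $\{a:|a|\le2d\}$ \emph{$d$-positive} if $\varphi(0)=1$ and $(\varphi(a+b))_{|a|,|b|\le d}$ is PSD. Let $K_2=1+2K_1\beta$. By (P4), for $d\le n^{1/4}$, a moment vector of level $K_2d$ takes equal values on equivalent sets of size at most $2d$. It therefore defines a $d$-positive function.

The next proposition is valid for any binary linear code. Its last step is the argument behind Lyapunov's theorem that $ZF+FZ\succeq0$ and $F\succ0$ imply $Z\succeq0$ for symmetric $Z$.

\begin{prop}\label{positive}
Let $\tau\ge1$, and let $m,d$ be positive integers with $d\ge m(1+\tau+m\ln(n+1))$. Let $\varphi,\psi$ be $d$-positive, with $|\psi(a)|\le e^{-|a|/m}$ for $m\le|a|\le2d$. Define
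\[
\mu=\varphi\,\psi\,\exp\big(\tau^3(\psi-1)\big),\qquad \mathcal TY=\sum_{|a|\le2d}\mu(a)\hat Y(a)\chi_a .
\]
If every $Y(x)$ is an $r\times r$ PSD matrix of trace at most $M$, then for every $\eta>0$,
\[
\prob_x\big(\mathcal TY(x)\not\succeq-\eta I\big)\le3rMe^{-\tau/2}/\eta .
\]
\end{prop}
\begin{proof}
Set $\mu(a)=0$ for $|a|>2d$. Let $\mathbf Y$ and $\mathbf Z$ be the operators of multiplication by $Y$ and $\mathcal TY$ on $L_2(\D;\mathbb R^r)$. In the basis of characters, they have blocks $\hat Y(a+b)$ and $\mu(a+b)\hat Y(a+b)$. Let $\Pi$ be the projection onto the characters with $|a|\le d$. Since $0\preceq\mathbf Y\preceq MI$, the Schur product theorem shows that, for every PSD kernel $K$ on these characters,
\begin{equation}\label{schur}
0\preceq\big(K(a,b)\hat Y(a+b)\big)_{a,b}\preceq M\max_aK(a,a)\,I.
\end{equation}
The function $\mu$ is $d$-positive by the argument of Lemma~\ref{product}, so $\|\Pi\mathbf Z\Pi\|\le M$.

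Put $f_a=\exp(\tau(\psi(a)-1))\le1$. Let $F_1$ be the diagonal operator with entries $f_a$ for $|a|\le d$ and zero otherwise. Define $F$ in the same way with $m$ in place of $d$. We first prove that
\begin{equation}\label{lyap}
\mathbf ZF+F\mathbf Z\succeq-5Me^{-\tau/2}I.
\end{equation}

Write $\psi(a+b)=\langle q_a,q_b\rangle$ with unit vectors $q_a$, $|a|\le d$. Then $q_a=\psi(a)q_0+u_a$ with $u_a\perp q_0$. With $\Delta=\psi(a)-\psi(b)$, we have $2(1-\psi(a+b))=\Delta^2+\|u_a-u_b\|^2$. Hence
\[
\mu(a+b)(f_a+f_b)=2K_0(a,b)\,e^{-\tau^3\Delta^2/2}\cosh(\tau\Delta/2),
\]
where
\[
K_0(a,b)=\varphi(a+b)\,\psi(a+b)\,e^{-\tau^3\|u_a-u_b\|^2/2}\sqrt{f_af_b}
\]
is a PSD kernel with diagonal at most one. If $\omega$ is a centered Gaussian variable of variance $\tau^3$, then
\[
e^{-\tau^3\Delta^2/2}\cosh(\tau\Delta/2)=e^{1/(8\tau)}\,\E\Big[\cos(\omega\Delta)\cos\frac{\omega}{2\tau^2}\Big].
\]
For every $\omega$, the kernel $\cos(\omega\Delta)$ is PSD with unit diagonal. The second cosine is negative only if $|\omega|>\pi\tau^2$, which has probability at most $2e^{-4\tau}$. So $\mu(a+b)(f_a+f_b)$ is a PSD kernel minus a PSD kernel with diagonal at most $e^{-\tau}$. By~\eqref{schur},
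\begin{equation}\label{inner}
\Pi\mathbf Z\Pi F_1+F_1\Pi\mathbf Z\Pi\succeq-Me^{-\tau}I.
\end{equation}

Next,
\[
\mathbf ZF-\Pi\mathbf Z\Pi F_1=\Pi\mathbf Z\Pi(F-F_1)+(I-\Pi)\mathbf ZF.
\]
The first term on the right has norm at most $Me^{-\tau/2}$, because $\psi(a)\le1/2$ for $m<|a|\le d$. By Parseval's identity, the squared Frobenius norm of the second is at most
\[
\sum_{|b|\le m}\ \sum_{|a|>d}\mu(a+b)^2\|\hat Y(a+b)\|_F^2\le(n+1)^me^{-2(d-m)/m}M^2\le M^2e^{-2\tau}.
\]
Together with~\eqref{inner}, this proves~\eqref{lyap}.

Let $P(x)$ be the projection onto the eigenspaces of $\mathcal TY(x)$ with eigenvalues below $-\eta$, and let $\mathbf P$ be multiplication by $P$. It commutes with $\mathbf Z$. Let $s=\|\mathbf PF\mathbf P\|$. If $s>0$, take a unit eigenvector $g=\mathbf Pg$ of $\mathbf PF\mathbf P$ with eigenvalue $s$. Then
\[
\langle g,(\mathbf ZF+F\mathbf Z)g\rangle=2\langle\mathbf Zg,\mathbf PF\mathbf Pg\rangle=2s\langle\mathbf Zg,g\rangle\le-2s\eta,
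\]
so $s\le3Me^{-\tau/2}/\eta$ by~\eqref{lyap}. Finally, let $\Pi_0$ be the projection onto the constant functions. Since $f_0=1$, we have $\Pi_0\preceq F$, and therefore
\[
\|\E_xP(x)\|=\|\Pi_0\mathbf P\Pi_0\|=\|\mathbf P\Pi_0\mathbf P\|\le s.
\]
Thus $\prob_x(P(x)\ne0)\le\E_x\tr P(x)\le rs$.
\end{proof}

We can now prove the main result. It does not refer to any objective function or channel.

\begin{theorem}\label{main}
There are constants $K\ge1$ and $c_0>0$, depending only on $\beta$, such that every sufficiently long code satisfying (P1)--(P4) has the following property. Let $Q$ be a relaxation of size $r$, let $0<\epsilon<1$, and suppose that $L:=\ln(rn)/\epsilon\le n^{c_0}$. Let $z\in\SOS_D$ with $D\ge L^K$. Then, for all but a fraction $1/n$ of the codewords $x$, the set $Q$ contains a point within $\ell_1$-distance $\epsilon n$ of $z\oplus x$.
\end{theorem}
\begin{proof}
Put $\tau=20\ln(rn)$, $M=rn^4$ and $\eta=\epsilon/4\ge1/n$. Let $k$ be the least even integer with $(1+\tau^3)\theta^k\le\epsilon/4$, so that $k=O(\ln L)$. For small $c_0$, Proposition~\ref{noise} applies and gives $\psi$ and $m\le L^{O(1)}$. Let $d=\lceil m(1+\tau+m\ln(n+1))\rceil$. Choose $K$ so that $K_2d\le L^K$, and then $c_0$ so that $L^K\le n^{1/4}$. Write $z=z(\varphi)$. The functions $\varphi$ and $\psi$ are $d$-positive and satisfy the assumptions of Proposition~\ref{positive}. The resulting operator $\mathcal T$ is a contraction of $L_2(\D)$. Since $\mu(0)=1$, each value of $\mathcal TY$ is an affine combination of the values of $Y$.

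By the definition of $Q$, there are PSD matrices $X(x)$, $x\in\D$, and an affine map $\pi$ with $\pi(X(x))=x$, such that $\pi$ maps every PSD affine combination of these matrices into $Q$. Restricting to the range of $\E_xX(x)$ and applying a congruence, we may assume that $\E_xX(x)=I$. Then $\pi(I)\in[0,1]^V$. Let $Y(x)=X(x)$ if $\tr X(x)\le M$, and $Y(x)=I$ otherwise. By Markov's inequality, the second case has probability at most $n^{-4}$. By Proposition~\ref{positive}, except with probability $3rMe^{-\tau/2}/\eta\le1/(2n)$, we have
\[
z'(x):=\pi\Big(\frac{\mathcal TY(x)+\eta I}{1+\eta}\Big)\in Q.
\]

We compare $z'(x)$ with $z\oplus x$. First,
\[
\pi(\mathcal TX(x))_v=\frac{1-\mu(\{v\})(-1)^{x_v}}2,\qquad(z\oplus x)_v=\frac{1-\varphi(\{v\})(-1)^{x_v}}2.
\]
These numbers differ by at most one. For all but $m$ nodes, they differ by at most $\frac12(1+\tau^3)(1-\psi(\{v\}))\le\epsilon/4$. Second, each coordinate of $\pi(Y)-\pi(X)$ has $L_2$-norm at most $n^{-2}$, and so does each coordinate of $\pi(\mathcal TY)-\pi(\mathcal TX)$. Hence $\|\pi(\mathcal TY(x))-\pi(\mathcal TX(x))\|_1\le2$, except with probability $1/(2n)$. Third, mixing with $\pi(I)$ adds at most $\eta n$ to the distance. Altogether, except with probability $1/n$,
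\[
\|z'(x)-z\oplus x\|_1\le\epsilon n/4+m+2+\eta n\le\epsilon n.\qedhere
\]
\end{proof}

\section{First application: cliques of any size}\label{sec:first}
We now compare decoding errors. Put $c_1=c_0/2$ and
\[
\cost_e(z)=\sum_{v\in V}(1-2e_v)z_v .
\]
For $y=x\oplus e$ and $z\in[0,1]^V$, this is the objective value of $z\oplus x$ in~\eqref{dcd} minus that of $x$.

A decoder may fail because of a point extremely close to $x$, and Theorem~\ref{main} gives no information at that scale. We use Lemma~\ref{product} to move such a point away from $x$. We also add a little noise to gain a margin in the objective, in the spirit of the LP excess lemma of Bazzi, Ghazi and Urbanke~\cite{BGU}.

\begin{theorem}\label{transfer}
Fix $3\le\gamma<\beta$ and $0<p<p'\le1/2$. Let $Q$ be a relaxation of size $r\le\exp(n^{c_1})$, and let $D=\lceil(\ln rn)^{K+1}\rceil$. Then
\[
\err(Q,p')\ge\err(\SOS_D,p)-o(1),
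\]
uniformly over $Q$ and over the codes satisfying (P1)--(P4).
\end{theorem}
\begin{proof}
Let $e$ be an error vector of rate $p$. Obtain $e'$, of rate $p'$, by changing each zero of $e$ to one independently with probability $\rho=(p'-p)/(1-p)$. By Lemma~\ref{product}, the decoder $\SOS_D$ fails on $e$ exactly when some nonzero $z=z(\varphi)\in\SOS_D$ has $\cost_e(z)\le0$. Fix such $e$ and $z$, and put $f=nz/z(V)$. The mass $N$ of $f$ on the zeros of $e$ is at most $n/2$, so
\[
\E\,\cost_{e'}(f)=2(1-\rho)N-n\le-\rho n.
\]

Let $\eta=\rho/8$. At most $n/R$ entries of $f$ exceed $R$. By Lemma~\ref{spread}, there is thus an $R$, depending only on $\beta$ and $\rho$, such that these entries sum to at most $\eta n$. Let $\bar f$ be obtained by setting them to zero. By Chebyshev's inequality, $\cost_{e'}(\bar f)\le-(\rho-2\eta)n$ with probability $1-o(1)$.

Put $s=\eta/R$. By Lemma~\ref{product}, the point $z^*$ with $z^*_v=(1-\exp(-2sf_v))/2$ belongs to $\SOS_D$. We have $|z^*_v-s\bar f_v|\le s^2Rf_v$ if $f_v\le R$, and $|z^*_v-s\bar f_v|\le sf_v$ otherwise. So $\|z^*-s\bar f\|_1\le2s\eta n$, and $\cost_{e'}(z^*)\le-s\rho n/2$ with probability $1-o(1)$.

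The transmitted codeword $x$ is independent of $z^*$. By Theorem~\ref{main} with $\epsilon=s\rho/4$, with probability $1-o(1)$ the set $Q$ contains a point within distance $s\rho n/4$ of $z^*\oplus x$. That point is strictly closer to $x\oplus e'$ than $x$ is.
\end{proof}

The relaxation $\SOS_D$ has size $\exp((\log n)^{O(1)})$ when $D=(\log n)^{O(1)}$. Hence, for every $(\beta,\gamma)$, the supremum of the noise rates decodable by relaxations of quasi-polynomial size is \emph{equal} to the supremum for sum-of-squares relaxations of polylogarithmic level.

\section{Second application: large cliques}\label{sec:second}
We finish by determining this supremum for large degrees. The upper bound uses pairwise independent distributions of prescribed parity, as introduced by Ghazi and Lee~\cite{GL}. The lower bound uses an approximate form of the dual witnesses of~\cite{FMSSW}.

\begin{lemma}\label{near}
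For every $e\in\{0,1\}^V$, there is a $z\in\SOS_{\lfloor n^{1/4}\rfloor}$ with $\|z-e\|_1\le n/(\beta-2)+O(\ln n)$.
\end{lemma}
\begin{proof}
Let $q=1/(\beta-2)$. We claim that, for either parity, there is a random integer $N\in[0,\beta]$ of that parity with mean $\beta q$ and variance $\sigma^2=\beta q(1-q)$. Let $j_0\le1$ and $j_1\ge\beta-1$ be the extreme admissible values, so that $\beta q\in[j_0,j_1]$. Over this interval, the convex hull of the admissible points $(j,j^2)$ is described by
\[
\E(N-j)(N-j-2)\ge0\quad(j=j_0,j_0+2,\dots,j_1-2),\qquad\E(N-j_0)(j_1-N)\ge0.
\]
The prescribed moments satisfy the first inequalities because $\sigma^2=\beta(\beta-3)/(\beta-2)^2\ge1$. They satisfy the last because
\[
(\beta q-1)(\beta-1-\beta q)-\sigma^2=\frac{(\beta-1)(\beta-4)}{(\beta-2)^2}\ge0.
\]

Now let the states be bits of mean $q$, and let $w_v=\xi_v\oplus e_v$. On a clique $C$, let $\xi_C$ be the indicator of a uniformly random set of $N$ nodes, where $N$ has the parity of $e(C)$. The first two moments of $N$ make these bits pairwise independent with mean $q$. This is a local system of memory one, and Proposition~\ref{local} applies.
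\end{proof}

\begin{theorem}\label{sharp}
Fix $3\le\gamma<\beta$ and $p$, and consider codes satisfying (P1)--(P4) as $n\to\infty$.
\begin{itemize}
\item[(i)] If $p>1/(\beta-2)$, every relaxation $Q$ of size at most $\exp(n^{c_1})$ has $\err(Q,p)=1-o(1)$.
\item[(ii)] For each $0<\epsilon<1$ there is a $K_\epsilon$, depending only on $\epsilon$, such that $\err(\P,p)=o(1)$ whenever $\gamma\ge K_\epsilon\ln\beta$ and $p\le(1-\epsilon)/\beta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $\epsilon=(p-1/(\beta-2))/3$. With probability $1-o(1)$, the point $z$ of Lemma~\ref{near} has $\cost_e(z)\le-2\epsilon n$. It is independent of $x$. By Theorem~\ref{main}, with probability $1-o(1)$ the set $Q$ contains a point strictly closer to $y$ than $x$ is.

(ii) The set $\P$ is invariant under $z\mapsto z\oplus x$, so it suffices to show that $\cost_e(z)>0$ for all nonzero $z\in\P$. Let $N_v$ be the number of cliques that contain $v$ and exactly one error. Summing~\eqref{cone} over the cliques with exactly one error gives $\sum_v(1-2e_v)N_vz_v\ge0$. Put $\nu=\gamma(1-p)^{\beta-1}\ge\gamma/3$. Then
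\[
\cost_e(z)\ge\sum_v\alpha_vz_v,\qquad\text{where}\quad\alpha_v=(1-2e_v)\Big(1-\frac{N_v}{(1-\epsilon/2)\nu}\Big)\ge-6.
\]

By (P3), for all but $O(\ln n)$ nodes $v$, the cliques containing $v$ are otherwise disjoint. For such a node, $N_v$ is binomial given $e_v$. Its mean is $\nu$ if $e_v=1$, and it is $\nu(\beta-1)p/(1-p)\le(1-\epsilon)\nu$ if $e_v=0$. Thus $\alpha_v\ge\epsilon/4$ unless $N_v$ deviates from its mean by more than $\epsilon\nu/4$. By Hoeffding's inequality, this has probability at most $2\exp(-\epsilon^2\gamma/72)$. Each $\alpha_v$ is independent of all but $O(1)$ others. By Chebyshev's inequality, the set $W=\{v:\alpha_v<\epsilon/4\}$ therefore has size at most $3\exp(-\epsilon^2\gamma/72)n$ with probability $1-o(1)$.

Choose $i$ with $(15/17)^i\le\epsilon/50$, and put $K_\epsilon=72(56+2i)/\epsilon^2$. Then $|W|\le\beta^{-55-2i}n$, and Lemma~\ref{spread} gives
\[
\cost_e(z)\ge\frac\epsilon4z(V)-7z(W)\ge\frac\epsilon{10}z(V)>0.\qedhere
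\]
\end{proof}

By Lemma~\ref{typical} and Theorem~\ref{sharp}, as $\gamma/\ln\beta\to\infty$, the best threshold of a relaxation of size at most $\exp(n^{c_1})$ on a random LDPC code is $(1+o(1))/\beta$, and the parity LP attains it. In this regime, the small gains and the deterioration with the clique size observed in~\cite{KW} are shared by every linear or semidefinite relaxation of such size.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{ADS} S. Arora, C. Daskalakis, and D. Steurer. Message-passing algorithms and improved LP decoding. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{BCK} B. Barak, S. O. Chan, and P. K. Kothari. Sum of squares lower bounds from pairwise independence. In \emph{STOC}, 2015.
\bibitem{BA} L. Bazzi and H. Audah. Impact of redundant checks on the LP decoding thresholds of LDPC codes. arXiv:1411.7554, 2014.
\bibitem{BGU} L. Bazzi, B. Ghazi, and R. Urbanke. Linear programming decoding of spatially coupled codes. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
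\bibitem{BGMT} S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. \emph{Theory of Computing}, 8, 2012.
\bibitem{Bla} J. L. Blanchard. A construction for orthogonal arrays with strength $t\ge3$. \emph{Discrete Math.}, 137, 1995.
\bibitem{FMSSW} J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright. LP decoding corrects a constant fraction of errors. \emph{IEEE Trans. Inform. Theory}, 53, 2007.
\bibitem{FWK} J. Feldman, M. Wainwright, and D. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{Gal} R. G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{GL} B. Ghazi and E. Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. arXiv:1410.4241, 2014.
\bibitem{GLR} V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.
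\bibitem{KW} A. Khajavirad and Y. Wang. Inference in higher-order undirected graphical models and binary polynomial optimization. arXiv:2405.09727, 2024.
\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. arXiv:1701.04521, 2017.
\bibitem{Las} J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In \emph{IPCO}, 2001.
\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.
\bibitem{PP} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{VK} P. O. Vontobel and R. Koetter. Bounds on the threshold of linear programming decoding. arXiv:cs/0602087, 2006.
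\end{thebibliography}
\end{footnotesize}
\end{document}
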